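# Departing Bandits with Two User Types: Near-Optimal Regret for Any Number of Categories and Uncertain Departure

Claude

*Autonomous unpublished manuscript*

## Abstract

In departing bandits, a recommender serves $T$ users of hidden types, and a user who does not click may leave for good. Ben-Porat, Cohen, Leqi, Lipton and Mansour (2022) proved $\tilde O(\sqrt T)$ regret for two user types, provided that there are only two categories and every user leaves at the first no-click. They left the removal of each restriction as an open problem. We remove both. For two types, any number $K$ of categories and unknown departure probabilities, we achieve regret $\tilde O(\sqrt{KT})$ against the best history-dependent policy. The types may be arbitrarily similar, and one of them may be arbitrarily rare. The dependence on $K$ and $T$ is optimal up to logarithmic factors even for a single type. The result cannot be extended to three types, for which we prove a lower bound of $\Omega(K\sqrt T)$.

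## 1 Introduction

A recommender system pays twice for a poor suggestion: it loses a click, and it may lose the user. The *departing bandits* model of Ben-Porat et al. (2022) captures both costs. Users arrive one after another, each with a hidden type. A user's responses reveal something about that type, so the best policy changes its recommendations during a session.

The main theorem of Ben-Porat et al. gives $O(\sqrt T\ln T)$ regret for two types, two categories and immediate departure. Its proof shows that an optimal policy switches category at most once, and then runs a bandit algorithm over $O(\ln T)$ such policies. With more categories, the optimal policy can switch repeatedly. With uncertain departure, it is a decision tree rather than a sequence.

We show that a second hidden type nevertheless leaves the minimax rate unchanged, up to logarithms. Suppose that every recommendation ends the session with probability at least $\epsilon$. Our main result, Theorem 11, is that on every two-type instance
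$$
\mathbb E[R_T]\le\big(\epsilon^{-1}\ln(KT/\epsilon)\big)^{O(1)}\sqrt{KT}.
$$

The main obstacle is the following. For this rate, good policies must be evaluated to accuracy $\delta\approx\sqrt{K/T}$. The experiments that tell the types apart are costly, and those we can afford locate the parameters only to about $\sqrt\delta$. Linearizing around this estimate leaves a model error of order $\delta$, which linear regression may amplify by $\sqrt K$. We construct a certificate that identifies, from data, the histories on which no amplification occurred. These are most of the histories of the current policy, and the learner then moves on to policies that cover the rest.

Section 2 recalls the model and shows that two categories do not suffice for an optimal policy. Section 3 reduces learning to the evaluation of one policy at a time. Section 4 evaluates policies under which the types are almost indistinguishable. Section 5 treats the remaining policies and proves the regret bound. Appendix A contains the lower bounds, and Appendices B–D contain the deferred proofs.

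### 1.1 Related Work

The closest work is Ben-Porat et al. (2022), who also treat a single type with $K$ categories. Keinan and Ben-Porat (2025) study many types and categories under immediate departure, but with known parameters. Schmit and Johari (2018) study learning under a different, threshold model of abandonment. We know of no published $\tilde O(\sqrt{KT})$ bound for two types, even under immediate departure.

Departing bandits are close to episodic latent bandits and latent MDPs. Kwon et al. (2021) learn balanced mixtures of two reward models, with sample complexity quadratic in the number of state-action pairs. Kwon et al. (2022, 2024) handle any fixed number of latent contexts. These results bound the number of episodes needed to output a good policy, and explore-then-commit turns them into regret of order $T^{2/3}$ at best. We borrow from this line of work the idea of measuring type differences through correlations with an informative action.

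Estimating first and then solving a linear problem is familiar from low-rank bandits (Jun et al. 2019). The amplification of misspecification by the square root of the dimension is unavoidable for general linear models (Du et al. 2020; Lattimore, Szepesvári and Weisz 2020). Our certificate relies on the misspecification being a known multi-affine function of parameters that can be measured independently.

We also use several classical tools: the sequence form of a policy (von Stengel 1996), an optimality argument in the style of Kiefer and Wolfowitz (1960), Wald's (1940) ratio estimator, barycentric spanners (Awerbuch and Kleinberg 2008), and Scheffé tests (Devroye and Lugosi 2001).

## 2 Departing Bandits

There are $K$ categories and $T\ge2$ users, who are served in sequence. Each user independently has a hidden type $\tau$, drawn with probability $q_\tau$. When shown category $a$, the user clicks with probability $\mathbf P_{a,\tau}$. After a no-click, the user departs with probability $\Lambda_{a,\tau}$. All these parameters are unknown. The learner knows a number $\epsilon>0$ such that
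$$
\Lambda_{a,\tau}(1-\mathbf P_{a,\tau})\ge\epsilon\qquad\text{for all }a,\tau. \tag{1}
$$
For $\Lambda\equiv1$, this is exactly the assumption of Ben-Porat et al.

A *policy* is a possibly randomized rule that maps the current user's history to a category. The *return* from a user is the number of clicks. The regret $R_T$ is $T$ times the largest expected return of any policy, minus the learner's total return. Outside Appendix A, there are two types $x,y$, and $q:=q_y\le1/2$.

### 2.1 Example

Let $\Lambda\equiv1$ and $q=1/4$, with the following click probabilities.

| | Type $x$ | Type $y$ |
|---|---|---|
| Category 1 | 0.003 | 0.006 |
| Category 2 | 0.002 | 0.008 |
| Category 3 | 0.001 | 0.009 |

Along the sequence $1,2,3,3,\dots$, the posterior probability of $y$ is first $1/4$, then $2/5$, and then at least $8/11$. At each of these beliefs, the prescribed category has the largest click probability by a margin of at least $2\cdot10^{-4}$. All later clicks together are worth at most $0.009^2/0.991<10^{-4}$.

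Hence this sequence is the unique optimal policy, and a first deviation from it loses at least $10^{-4}$ times the probability of reaching that step. In particular, optimal policies need not be confined to two categories, contrary to what Ben-Porat et al. suspected.

### 2.2 Notation

Set
$$
H=\lceil\epsilon^{-1}\ln(T^2/\epsilon)\rceil,\qquad L=\lceil C_0H\ln(3K)\rceil .
$$
The letter $C$ denotes absolute constants, and $A\lesssim B$ means $A\le L^cB$ for an absolute constant $c$. The exponents $c_1,\dots,c_5$ below are also absolute. We choose $C_0$ last. Thus $L$ exceeds every $C$, and both $2(3K)^H$ and every fixed power of $KTL$ that occurs are at most $e^{L/10}$. An event holds *whp* if its failure probability is $\lesssim e^{-L/2}$.

We count only the clicks in the first $H$ steps of each session. This changes the expected regret by at most $1$, since $(1-\epsilon)^H/\epsilon\le T^{-2}$. Write $V(\pi)$ for the resulting expected return and $V^*=\max_\pi V(\pi)$.

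We may assume $q\ge T^{-2}$. Otherwise, couple the run with the instance in which both types behave like $x$ and $q=1/2$. The expected regrets differ by at most $2H$.

A *letter* $z=(a,o)$ consists of a category and a response $o\in\{\text{click},\text{skip},\text{leave}\}$, where a skip is a no-click without departure. Let $p_\tau(z)$ be the probability of that response for type $\tau$. A *history* $h$ is a word of at most $H$ letters in which only the last letter can be a leave. It is *live* if it contains no leave and $|h|<H$. Put
$$
P_\tau(h)=\prod_{z\in h}p_\tau(z),\qquad P=q_xP_x+q_yP_y .
$$
Let $\pi(h)$ be the probability that $\pi$ selects the categories of $h$ when fed the responses of $h$. Define $\pi(h,a)$ likewise, with $a$ as the next category. These weights range over a convex polytope, with which we identify the set of policies. Under $\pi$, a session begins with $h$ with probability $\pi(h)P(h)$. We write $\|F\|_\pi=\sum_h\pi(h)|F(h)|$.

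For a random variable $Y$, let $\|Y\|_{(L)}=(\mathbb E|Y|^L)^{1/L}$. Then $|Y|\le e\|Y\|_{(L)}$ with probability at least $1-e^{-L}$. For an average $\bar X$ of $k$ independent Bernoulli$(p)$ variables, Bernstein's inequality gives
$$
\|\bar X-p\|_{(L)}\le CL\big(\sqrt{p/k}+1/k\big). \tag{2}
$$
Also, whp $|\bar X-p|\le L/\sqrt k$ and $kp/2-CL\le k\bar X\le2kp+CL$.

## 3 Policy Elimination with Lower Estimates

Our learner keeps only lower bounds on the probabilities of histories. Lower bounds from different experiments can be merged by taking their maximum, and their quality can be read off from the probability mass they fail to account for.

**Definition 1.** An *evaluator* receives a policy $\pi$ and numbers $\Delta,\delta$ with $T^{-2}\le\delta\le\min\{1,\Delta\}$, and serves at least $K/\delta^2$ users. If $V^*-V(\pi)\le\Delta$, then whp:

1. At every point of its run, the regret it has accumulated is $\lesssim K\Delta/\delta^2$.
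2. It returns a function $G$ with $0\le G\le P$ on all histories and $\|P-G\|_\pi\le L^{c_1}\delta$.

**Algorithm 1 (policy elimination).** Let $\mathcal X$ be the set of all policies. Run the following phases $i=0,1,\dots$ until $T$ users have been served.

1. Set $\Delta=2^{-i}H$ and $\delta=\Delta/L^{c_1+3}$. Set $G=1$ on the empty history and $G=0$ elsewhere.
2. For $j=1,\dots,H$, repeat $L^2$ times:
   - For live $h$ of length $j-1$, set $W(h,a)=\big(G(h)-\sum_oG(h\,(a,o))\big)_+$.
   - Choose $\pi\in\mathcal X$ maximizing $\sum_{h,a}(\pi(h,a)W(h,a))^{1-1/L}$.
   - Obtain $G'$ from the evaluator on $(\pi,\Delta,\delta)$. On histories of length $j$, replace $G$ by $\max\{G,G'\}$.
3. Let $\underline V(\pi)=\sum_{h\text{ ending in a click}}\pi(h)G(h)$. Keep in $\mathcal X$ only the policies with $\underline V(\pi)\ge\max_{\mathcal X}\underline V-\Delta/4$.

**Theorem 2.** Given an evaluator, Algorithm 1 has $\mathbb E[R_T]\lesssim\sqrt{KT}$.

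It remains to build an evaluator. In Sections 4 and 5, fix $\pi,\Delta,\delta$ as in Definition 1, with $V^*-V(\pi)\le\Delta$.

## 4 Almost a Single User Type

For a letter $z$, define
$$
\mu_z=q_xp_x(z)+q_yp_y(z),\quad d_z=p_y(z)-p_x(z),\quad s_z=\mu_z+|d_z|,\quad \chi_z=\frac{q(1-q)d_z^2}{s_z},
$$
with $0/0=0$. We call $\chi_z$ the *contrast* of $z$. Note that $\max_\tau p_\tau(z)\le s_z\le2$ and $\chi_z\le q|d_z|$. Put $\chi_a=\chi_{(a,\text{click})}+\chi_{(a,\text{skip})}$.

The *mean model* is the single-type instance $P_\mu(h)=\prod_{z\in h}\mu_z$. Let $n_{\pi'}(a)$ be the expected number of times a policy $\pi'$ recommends $a$ in the first $H$ steps of this model. Define
$$
g(\pi')=\sum_an_{\pi'}(a)\chi_a,\qquad g=g(\pi).
$$
The contrast controls the distance to the mean model.

**Lemma 3.** Every history satisfies $P(h)\ge\prod_{z=(a,o)\in h}(\mu_z-L^4\chi_a)_+$. Every policy $\pi'$ satisfies $\|P-P_\mu\|_{\pi'}\lesssim g(\pi')$.

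It also controls the cost of using the categories of $\pi$ out of order.

**Lemma 4.** There are numbers $\varphi_a\in[0,2H]$ such that $\sum_an_\pi(a)\varphi_a\lesssim\Delta+g$ and, for every policy $\pi'$,
$$
V^*-V(\pi')\lesssim\Delta+g+\sum_an_{\pi'}(a)\varphi_a .
$$

**Roll-ins.** Our experiments are built from the following *roll-in with rate $\lambda$*. Draw $J$ uniformly from $[H]$ and run $\pi$ for $J-1$ steps on a new user, the *main user*. Each step is independently *borrowed* with probability $\lambda$. In a borrowed step, the category is not shown, and $\pi$ is fed a stored response of another user to that category. If none of the $J-1$ responses is a leave, the category that $\pi$ selects next is the *label* of the roll-in. Otherwise there is no label.

For each category, the store is a queue of $H$ first responses of fresh users. It is filled when an experiment starts and refilled after every roll-in. Each entry is used once, so borrowed responses are independent draws from $\mu$. Whenever an experiment has finished with a user who is still present, that user is served by $\pi$ from its beginning.

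**Guesses.** The evaluator will guess a few scalars. A guess $\hat b$ of $b$ is *correct* if $b\le\hat b<2b$.

**Stage A.** This stage receives guesses $\hat q$ of $q$ and $\hat g$ of $\max\{g,\delta\}$. It performs $n_0=\lceil L^3K/(\delta\hat g)\rceil$ roll-ins with rate $1$. After each one that has a label $a$, it shows $a$ twice to a fresh user, stopping if the user leaves.

Let $l_a$ be the number of such users for $a$. Among them, let $\bar\mu_z$ be the fraction whose first letter is $z$, and let $\bar\mu_{zz}$ be the fraction who produce $z$ twice. For click and skip letters, set $\bar v_z=(\bar\mu_{zz}-\bar\mu_z^2)_+$ and
$$
U_z=4\min\Big\{\frac{\bar v_z}{\bar\mu_z+l_a^{-1/2}},\ \sqrt{\hat q\,\bar v_z}\Big\}+L^3l_a^{-1/2},\qquad U_a=U_{(a,\text{click})}+U_{(a,\text{skip})}.
$$
The stage outputs the candidate
$$
G_A(h)=\prod_{z=(a,o)\in h}(\bar\mu_z-2L^4U_a)_+ .
$$
It also draws a click or skip letter $r=(a_r,o_r)$, the *reference*, with probability proportional to $l_{a_r}U_r$. Factors and weights with $l_a=0$ are taken to be zero.

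**Lemma 5.** With correct guesses, the following holds whp over the data of Stage A.

1. If $g<L^3\delta$, then $G_A\le P$ and $\|P-G_A\|_\pi\lesssim\delta$.
2. If $g\ge L^3\delta$, then with probability $\gtrsim1$ the reference is *good*, meaning that
$$
\chi_r\ge\delta\qquad\text{and}\qquad\Delta+g+\varphi_{a_r}\lesssim\chi_r\Delta/\delta .
$$

## 5 Two User Types and $K$ Categories

Sections 5.1–5.3 describe **Stage B**, which turns a good reference into an accurate candidate. Write $\chi=\chi_r$. The stage receives guesses $\hat q,\hat d,\hat\chi$ of $q,|d_r|,\chi$. Lemmas 6, 7 and 9 assume that $r$ is good and the guesses are correct.

### 5.1 Coarse Estimation

Perform $m=\lceil L^{c_2}K/(\hat\chi\delta)\rceil$ roll-ins with rate $1/H$. For a main user of type $\tau$, the responses fed to $\pi$ have law
$$
\tilde p_\tau=(1-1/H)p_\tau+\mu/H .
$$
Let $\tilde P_\tau$ be the corresponding product. Let $\nu_\tau(a)$ be the probability of label $a$ given type $\tau$, and let $\nu=q_x\nu_x+q_y\nu_y$. Define $B_a$ by $\nu_y(a)=(1+B_a)\nu(a)$, with $B_a=0$ if $\nu(a)=0$. Then $|B_a|\le1/q$.

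After a roll-in with label $a$, show the main user either $a$ or $a_r$, alternating over the roll-ins with that label. Then take three fresh users. Show $a$ to the first, $a_r$ to the second, and $a_r$ followed by $a$ to the third.

Two roll-ins with label $a$ thus provide a *sample*, consisting of the two main users and one triple of fresh users. For each letter $z$ of category $a$, these five users give five indicators. Conditionally on the labels, the users are independent, and the indicators have means
$$
\mathbb EY_z=\mu_z+qB_ad_z,\qquad \mathbb EY^r=\mu_r+qB_ad_r,
$$
$$
\mathbb EX_z=\mu_z,\qquad \mathbb EX^r=\mu_r,\qquad \mathbb EX^r_z=\mu_r\mu_z+q(1-q)d_rd_z .
$$
Here $X_z^r$ indicates that the third fresh user produced $r$ and then $z$.

Split the samples of $a$ into $L^2$ batches of the largest possible common size $k_a$. Bars denote batch averages. From the first batch, compute
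$$
D_a=\bar Y^r-\bar X^r,\qquad\beta_a=\max\Big\{1,\frac{|D_a|}{\hat q\hat d}\Big\},\qquad\rho_a=\frac1{\beta_a\sqrt{k_a\hat q\hat\chi}} .
$$
Call $a$ *known* if $k_a\hat\chi\ge2$ and $\rho_a\le L^{-12}$. A letter or history is known if all its categories are known.

For known letters, an *estimate* $(\hat\mu_z,\hat\theta_z)$ uses $L$ new batches. Set $\hat\mu_z=\bar X_z$ from one of them. There are two rules for $\hat\theta_z$.

- If $\beta_a=1$, put $i(z)=1$ and use one batch to set $\hat\theta_z=(\bar X_z^r-\bar X^r\bar X_z)/(\hat q\hat d)$.
- If $\beta_a>1$, put $i(z)=2$. Start from $\hat\theta_z=0$ and, for each of the $L$ batches, update
$$
\hat\theta_z\leftarrow\hat\theta_z+\big(\hat d(\bar Y_z-\bar X_z)-(\bar Y^r-\bar X^r)\hat\theta_z\big)/D_a .
$$

The second rule handles categories that $\pi$ reserves for users who probably have the rare type.

The target of $\hat\theta_z$ is $\theta_z=\alpha_{i(z)}d_z$, where $\alpha_1=q(1-q)d_r/(\hat q\hat d)$ and $\alpha_2=\hat d/d_r$. Both $|\alpha_i|$ lie in $[1/8,2]$. Therefore
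$$
p_\tau(z)=\mu_z+t_{\tau,i(z)}\theta_z,\qquad t_{y,i}=(1-q)/\alpha_i,\qquad t_{x,i}=-q/\alpha_i .
$$
The vectors $t_x,t_y\in[-8,8]^2$ will never be estimated.

Compute $H+1$ estimates, numbered $0,\dots,H$, from disjoint batches. Estimate $0$, written $(\mu^0,\theta^0)$, defines the scales
$$
\sigma_z=\sqrt{\mu^0_z/k_a}+1/k_a,\qquad\sigma'_z=\rho_a\sqrt{\mu_z^0+|\theta_z^0|}+\rho_a^2 .
$$
We use coordinates $u=(u_z,u'_z)_{z\text{ known}}$ for the parameters, given by
$$
\mu_z[u]=\mu^0_z+L^7\sigma_zu_z,\qquad\theta_z[u]=\theta_z^0+L^7\sigma'_zu'_z .
$$
Let $u^*$ and $\hat u_j$ be the coordinates of $(\mu,\theta)$ and of estimate $j$. Put $\gamma=K/(m\chi)\le2\delta/L^{c_2}$.

**Lemma 6.** The following holds whp over the labels, the first batches and estimate $0$. The implied exponents do not depend on $c_2$.

(a) We have $\nu(a)\lesssim(k_a+1)/m$ for all $a$, and $q\sum_{a\text{ unknown}}(\nu(a)+\nu_y(a))\lesssim\gamma$.

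(b) We have $|u^*|_\infty\le1/2$. The errors $\xi_j=\hat u_j-u^*$, $j\in[H]$, are conditionally independent, and $\|\langle b,\xi_j\rangle\|_{(L)}\le L^{-2}|b|_2$ for every vector $b$.

(c) There are positive numbers $\rho_{\tau,a}\le CL^{-12}$ with $q_\tau\sum_{a\text{ known}}\nu_\tau(a)\rho_{\tau,a}^2\lesssim\gamma$, such that every known letter satisfies
$$
2L^7(\sigma_z+|t_\tau|_\infty\sigma_z')\le\kappa_{\tau,z}:=L^{10}\big(\rho_{\tau,a}\sqrt{\tilde p_\tau(z)}+\rho_{\tau,a}^2\big).
$$

### 5.2 Linearizing the Model

We give each position in a history its own copy of the parameters. For a known history $h=z_1\cdots z_\ell$, a vector $t\in\mathbb R^2$ and $\mathbf u=(u_1,\dots,u_H)$, let
$$
f_h(t;\mathbf u)=\prod_{j\le\ell}\big(\mu_{z_j}[u_j]+t_{i(z_j)}\theta_{z_j}[u_j]\big).
$$
This function is affine in each $u_j$. Moreover, $P_\tau(h)=f_h(t_\tau;\mathbf u^*)$ for $\mathbf u^*=(u^*,\dots,u^*)$. Define
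$$
Q_t(h)=\max_{|\mathbf u|_\infty\le2}|f_h(t;\mathbf u)|,\qquad
R_t(h)=\max_{|\mathbf u|_\infty\le2}\big|f_h(t;\mathbf u)-f_h(t;0)-\langle\nabla_{\mathbf u}f_h(t;0),\mathbf u\rangle\big|,
$$
and set both to zero on unknown histories. The mass with which a function $F$ exits the known histories is
$$
\mathrm{ex}(F)=\sum_{h\text{ known, live}}\ \sum_{a\text{ unknown}}\pi(h,a)F(h).
$$

Let $\mathcal A_x$ be the set of pairs $(w,t)\in[0,1]\times[-8,8]^2$ with $w\|Q_t\|_\pi\le L^2$ and $w\|R_t\|_\pi\le\delta$. Let $\mathcal A_y\subseteq\mathcal A_x$ consist of the pairs that also satisfy $w\,\mathrm{ex}(Q_t)\le\delta$. Both sets are compact and are determined by the data.

**Lemma 7.** If $c_2$ is large enough, then on the event of Lemma 6 we have $(q_\tau,t_\tau)\in\mathcal A_\tau$ for both types.

Every compact subset of $\mathbb R^D$ has a *barycentric spanner*: at most $D$ of its elements, of which every element is a linear combination with coefficients in $[-1,1]$. (Take a basis of its span with maximal volume and apply Cramer's rule.) Apply this to the image of $\mathcal A_\tau$ under $(w,t)\mapsto(wt_1^it_2^j)_{i+j\le H}$. We obtain $S_\tau\subseteq\mathcal A_\tau$ with $|S_\tau|\le L^2$.

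Since $f_h$ has degree at most $H$ in $t$, Lemma 7 gives coefficients $|\lambda_{w,t}|\le1$ such that, for all $h$ and $\mathbf u$,
$$
q_\tau f_h(t_\tau;\mathbf u)=\sum_{(w,t)\in S_\tau}\lambda_{w,t}\,wf_h(t;\mathbf u). \tag{3}
$$
Let $S$ be the disjoint union of $S_x$ and $S_y$, and put
$$
Q=\sum_{(w,t)\in S}w(Q_t+R_t/\delta),\qquad Q^y=\sum_{(w,t)\in S_y}wQ_t .
$$
Every $Q_t$ is positive on known histories, because $\sigma_z>0$. By (3), on known histories,
$$
Q>0,\qquad P\le Q,\qquad qP_y\le Q^y;\qquad\text{also}\qquad\|Q\|_\pi\le4L^4,\qquad\mathrm{ex}(Q^y)\le L^2\delta. \tag{4}
$$

### 5.3 Certified Regression

The next lemma is the certificate. It bounds a multi-affine function at an unknown point, given a noisy copy of that point, with no dependence on the dimension. Let $\omega$ be a vector of independent uniform signs, and define
$$
N_F(\mathbf u)=\big(\mathbb E_\omega F(\mathbf u+\omega)^2\big)^{1/2}.
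$$

**Lemma 8.** Let $F(u_1,\dots,u_H)$ be affine in each $u_j$. Let $\xi_1,\dots,\xi_H$ be independent, with $\|\langle b,\xi_j\rangle\|_{(L)}\le L^{-2}|b|_2$ for all $b$. For every fixed $\mathbf u$, with probability at least $1-He^{-L}$,
$$
|F(\mathbf u)|\le2N_F(\mathbf u+\xi).
$$

Let $\mathcal H_0$ be the set of known histories with $\pi(h)>0$. Equip the functions on $\mathcal H_0$ with the inner product
$$
\langle F,F'\rangle_Q=\sum_{h\in\mathcal H_0}\pi(h)F(h)F'(h)/Q(h).
$$
Consider the span of the functions $h\mapsto f_h(t;0)$ and of all coordinates of $h\mapsto\nabla_{\mathbf u}f_h(t;0)$, for $(w,t)\in S$. Its dimension is at most $KL^4$. Let $\Pi$ be the orthogonal projection onto it. For an orthonormal basis $(\phi_i)$ of this span, put $\Gamma(h,h')=\sum_i\phi_i(h)\phi_i(h')$.

Serve $L^2$ groups of $n=\lceil K/\delta^2\rceil$ new users with $\pi$. For each user and each $h\in\mathcal H_0$, sum $\Gamma(h,h')/Q(h')$ over the prefixes $h'\in\mathcal H_0$ of that user's session. Let $Z(h)$ be the median of the group averages of these sums.

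The residuals
$$
F_h^{w,t}(\mathbf u)=w\,\big((I-\Pi)f(t;\mathbf u)\big)(h)
$$
are multi-affine functions that the learner knows. With $\hat{\mathbf u}=(\hat u_1,\dots,\hat u_H)$, define on $\mathcal H_0$
$$
G_B(h)=\Big(Z(h)-L\sqrt{\Gamma(h,h)/n}-2\sum_{(w,t)\in S}N_{F_h^{w,t}}(\hat{\mathbf u})\Big)_+ .
$$

On unknown histories, we keep only the contribution of type $x$. If $\pi(h)>0$ and $h=h_1h_2$, where $h_2$ starts at the first unknown letter, put
$$
G_B(h)=\big(G_B(h_1)-Q^y(h_1)\big)_+\prod_{z\in h_2}\underline p(z),\qquad\underline p(z)=\big(\bar X_z-\hat q-L/\sqrt{k_a}\big)_+ .
$$
Here $\bar X_z$ comes from the first batch, and $\underline p(z)=0$ if $k_a=0$. Finally, put $G_B(h)=0$ if $\pi(h)=0$.

**Lemma 9.** Whp, $G_B\le P$ and $\|P-G_B\|_\pi\lesssim\delta$.

### 5.4 Learning: The Regret Bound

It remains to dispose of the guesses. Budgets limit the damage done by wrong guesses, and a final test removes the misleading candidates. Let $\delta'=L^{c_5}\delta\ge\delta$ bound the errors in Lemma 5(1) and Lemma 9. Call a candidate $G$ *successful* if $G\le P$ and $\|P-G\|_\pi\le\delta'$.

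**Algorithm 2 (evaluator).**

1. Serve $L^4n$ users with $\pi$. Let $\hat v$ be their average return minus $\delta$.
2. Make $L^{c_4}$ independent attempts.
   - Draw $\hat q,\hat g,\hat d,\hat\chi$ independently and uniformly from the powers of two in $[T^{-2},2H]$.
   - Run Stage A and then Stage B, and record their candidates.
   - *Cut* a stage once it has served $L^{c_3}K/\delta^2$ users, or once the sum of $\hat v-\text{return}$ over its users exceeds $L^{c_3}K\Delta/\delta^2$. An attempt ends if a stage is cut or one of its quantities is undefined.
3. Serve $L^4n$ new users with $\pi$. For a set $\mathcal E$ of histories, let $\hat N(\mathcal E)$ be the average number of session prefixes that lie in $\mathcal E$. A candidate $G$ *passes* if, for every candidate $G'$,
$$
\sum_{h\in\mathcal E}\pi(h)G(h)\ge\hat N(\mathcal E)-2\delta',\qquad\text{where }\mathcal E=\{G<G'\}.
$$
4. Return the pointwise minimum of the passing candidates, or $0$ if there are none.

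**Lemma 10.** Let $c_3$ be large enough and suppose $\hat v\le V^*$. With correct guesses, Stage A is cut with probability at most $1/4$. The same holds for Stage B, given a good reference.

**Theorem 11.** On every instance with two user types and $K$ categories that satisfies (1), Algorithm 1 with Algorithm 2 as its evaluator has
$$
\mathbb E[R_T]\le\big(\epsilon^{-1}\ln(KT/\epsilon)\big)^{O(1)}\sqrt{KT}.
$$

*Proof.* The case $K=1$ is trivial. By Theorem 2, it suffices to verify Definition 1. Hoeffding's inequality gives $V(\pi)-2\delta\le\hat v\le V(\pi)$ whp. Hence $0\le V^*-\hat v\le3\Delta$.

Whatever the guesses are, the cutting rule keeps the regret of each stage $\lesssim K\Delta/\delta^2$ at all times. The maximal form of Hoeffding's inequality gives the same bound for Steps 1 and 3. This is property 1.

Each guess has at most $L$ possible values. By Lemmas 5, 9 and 10, each attempt therefore produces a successful candidate with probability $\gtrsim1$. For large enough $c_4$, there is whp a successful candidate $G_*$.

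Whp, $|\hat N(\mathcal E)-\sum_{\mathcal E}\pi P|\le\delta'$ for all the sets in Step 3. Then $G_*$ passes, so the output is at most $P$. For any passing $G$, its test against $G_*$ gives
$$
\|(G_*-G)_+\|_\pi\le\sum_{h:\,G(h)<G_*(h)}\pi(h)(P(h)-G(h))\le3\delta'.
$$
There are at most $2L^{c_4}$ candidates. The output is thus within $(1+6L^{c_4})\delta'$ of $P$ in $\|\cdot\|_\pi$. This is property 2, and it fixes $c_1$. ∎

## 6 Conclusions and Discussion

For fixed $\epsilon\le1/4$ and $2\le K\le T$, Theorems 11 and 12 show that the minimax regret of departing bandits with two user types is $\tilde\Theta(\sqrt{KT})$. This answers both regret questions of Ben-Porat et al. (2022) at once. Two is the largest number of types for which this rate holds.

The result is statistical. Our algorithm enumerates histories and is not computationally efficient. The exponent of $\epsilon^{-1}\ln(KT/\epsilon)$ is large, and we did not optimize it. For $K=2$ with immediate departure, the earlier algorithm is simpler and has smaller logarithmic factors. Finding an efficient algorithm with the optimal rate, the exact dependence on $\epsilon$, and the minimax rate for three types are natural next steps.

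## A Extension: Lower Bounds for One and Three User Types

**Theorem 12.** For every learner, the following hold, already with $\Lambda\equiv1$.

(a) If $2\le K\le T$ and $\epsilon\le1/4$, some single-type instance satisfying (1) has $\mathbb E[R_T]\ge\sqrt{KT}/(64\epsilon)$.

(b) If $K\ge5$ and $T\ge K^6$, some three-type instance with all click probabilities at most $0.009$ has $\mathbb E[R_T]=\Omega(K\sqrt T)$.

*Proof of (a).* This is the standard change-of-measure argument. In the null instance, every category has leave probability $2\epsilon$. Let $N_a$ count the users who leave at category $a$, and choose $a$ with $\mathbb E_0N_a\le T/K$. This category is shown at most $T/(2\epsilon K)$ times in expectation.

In the alternative, lower its leave probability to $2\epsilon(1-\eta)$, where $\eta=\frac18\sqrt{K/T}$. Each showing contributes at most $8\epsilon\eta^2$ to the KL divergence. Pinsker's inequality therefore gives $\mathbb E_1N_a\le3T/4$.

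Each user leaves exactly once, so the expected regret equals $\eta/(1-\eta)$ times the expected number of showings of other categories. That number is $\mathbb E_1[T-N_a]/(2\epsilon)\ge T/(8\epsilon)$. ∎

*Proof of (b).* Let $k=\lfloor(K-1)/2\rfloor\ge2$. The null instance is the example of Section 2.1, with $k$ copies of Category 1, $k$ copies of Category 2, and the remaining categories copies of Category 3. Let $V_0$ be its optimal value and $R_0$ the learner's expected regret on it. We may assume $R_0\le K\sqrt T\le T/K^2$, since otherwise we are done.

We may also assume that the learner chooses a sequence of categories before each user arrives. For a sequence, let $S_j$ be the null probability of at least $j$ clicks. Let $\varrho$ be the null probability of reaching its first deviation from the pattern $1,2,3,3,\dots$, with $\varrho=0$ if there is none. By Section 2.1, its null value is at most $V_0-10^{-4}\varrho$.

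Choose a copy $a$ of Category 1 and a copy $b$ of Category 2 such that the number $N$ of chosen sequences beginning with $(a,b)$ has $\mathbb E_0N\le T/k^2$. In the alternative, split $x$ into two equally likely types. Multiply the click probabilities of both $a$ and $b$ by $1+w$ for one of them, and by $1-w$ for the other. Here $w^2=ck/\sqrt T$ for a small absolute constant $c$.

If the first $j$ entries of a sequence contain $i$ entries from $\{a,b\}$, the contribution of $x$ to $S_j$ is multiplied by $\frac12((1+w)^i+(1-w)^i)$. This factor is $1$ for $i\le1$ and always lies in $[1,1+2^iw^2]$.

Let $j_0$ be the position of the second such entry. If there is none, the two laws coincide. Otherwise the new probabilities $S'_j$ equal $S_j$ for $j<j_0$, and
$$
0\le S'_j-S_j\le4w^22^{j-j_0}S_j\qquad(j\ge j_0).
$$
We have $S_{j+1}\le0.009S_j$ and $S'_j-S'_{j+1}\ge S_j/2$. Summing over $j$, the value increases by at most $Cw^2S_{j_0-1}$. The KL divergence of the session is at most its chi-square divergence, which is at most $Cw^4S_{j_0-1}$.

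Unless the sequence begins with $(a,b)$, it deviates by step $j_0$, so $S_{j_0-1}\le\varrho$. For small $c$, every such sequence therefore has value at most $V_0$ in the alternative. The sequence $a,b,3,3,\dots$ has value $V_0+\Omega(w^2)$.

The KL divergence of the whole run is at most $Cw^4(T/k^2+10^4R_0)\le Cc^2$. For small $c$, Pinsker's inequality gives $\mathbb E_1N\le T/2$. The regret in the alternative is $\Omega(w^2T)=\Omega(K\sqrt T)$. ∎

## B Policy Elimination: Proofs from Section 3

*Proof of Theorem 2.* Assume $K\le T$ and $T\ge L^{c_1+3}$, since otherwise the trivial bound $TH$ suffices. A phase $i\ge1$ starts only after the previous phase has served $K/(2\delta)^2$ users. Hence its accuracy satisfies $\delta\ge\frac12\sqrt{K/T}$, and all calls have $T^{-2}\le\delta\le1$.

There are at most $T$ calls, so the event that a call with a $\Delta$-optimal policy fails contributes $\lesssim1$ to the expected regret. Suppose that none fails. We show by induction that, at the start of each phase, $\mathcal X$ contains an optimal policy and only $\Delta$-optimal policies. The set $\mathcal X$ is always compact and convex.

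*One length.* Fix $j$. Put $\alpha=1-1/L$ and $\eta=L^{c_1}\delta$. Sums in this paragraph range over the pairs $(h,a)$ with $h$ live and $|h|=j-1$.

Consider one repetition. Let $\bar\pi$ be the chosen policy, $\Phi$ the maximum it attains, and $W'$ the updated weights. We have $W'\le W$. Since $G(h)\le P(h)=\sum_oP(h(a,o))$, the evaluator's guarantee gives $\sum\bar\pi W'\le\eta$.

If $\bar\pi W$ vanishes at a pair, then so does $\pi W$ for every $\pi\in\mathcal X$. Otherwise, moving toward $\pi$ would increase the objective at an infinite rate. We omit such pairs. First-order optimality gives $\sum\pi W^\alpha\bar\pi^{\alpha-1}\le\Phi$ for all $\pi\in\mathcal X$. By $W'\le W^\alpha W'^{1-\alpha}$ and Hölder's inequality,
$$
\sum(\pi W')^\alpha\le\Big(\sum\pi W^\alpha\bar\pi^{\alpha-1}\Big)^\alpha\Big(\sum(\bar\pi W')^\alpha\Big)^{1-\alpha}\le\Phi^\alpha(e\eta^\alpha)^{1-\alpha}.
$$
The last step uses that there are at most $e^L$ pairs.

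Thus each repetition replaces $\ln(\Phi/(e\eta^\alpha))$ by at most $\alpha$ times its value. It starts below $2L$, so after $L^2$ repetitions it is at most $1$. Since $(\sum\pi W)^\alpha\le\sum(\pi W)^\alpha$, we then have $\sum\pi W\le e^3\eta$ for every $\pi\in\mathcal X$.

*All lengths.* For $\pi\in\mathcal X$, let $E_j=\sum_{|h|=j}\pi(h)(P(h)-G(h))$. Then $E_0=0$ and $E_j\le E_{j-1}+e^3\eta$. Consequently,
$$
0\le V(\pi)-\underline V(\pi)\le e^3H^2\eta\le\Delta/4 .
$$
An optimal policy therefore survives Step 3, and every survivor is $\Delta/2$-optimal. This completes the induction.

A phase makes $HL^2$ calls and has regret $\lesssim K\Delta/\delta^2\lesssim K/\delta$. The geometric sum over phases is $\lesssim K+\sqrt{KT}\lesssim\sqrt{KT}$. ∎

## C Almost a Single User Type: Proofs from Section 4

*Proof of Lemma 3.* The three differences $d_z$ of a category sum to zero, and the leave letter has $s_z\ge\epsilon$. Hence every letter of category $a$ has $\chi_z\le4\chi_a/\epsilon\le4H\chi_a$.

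Let $h=z_1\cdots z_\ell$, and assume that all $\mu_{z_j}>0$, as otherwise the first claim is trivial. For a random type $\tau$, the variables $A_j=p_\tau(z_j)/\mu_{z_j}-1\ge-1$ have mean zero. Direct computation gives
$$
\psi_j:=\min\{\mathbb EA_j^2,\ \mathbb E|A_j|\}\le4\chi_{z_j}/\mu_{z_j}.
$$
Let $A_j'=\min\{A_j,1\}$. Let $A^+$ and $A^-$ be the sums of the positive and negative parts of the $A_j'$. Then
$$
\prod_j(1+A_j)\ge(1+A^+)(1-A^-)\ge1+\sum_jA'_j-\frac H4\sum_jA_j'^2 .
$$
We have $\mathbb EA_j'\ge-\psi_j$ and $\mathbb EA_j'^2\le\psi_j$. Therefore
$$
P(h)/P_\mu(h)\ge\big(1-H^2\max_j\psi_j\big)_+\ge\prod_j(1-H^2\psi_j)_+ ,
$$
which proves the first claim.

Let $\underline P$ be the product in that claim. Telescoping gives $\|P_\mu-\underline P\|_{\pi'}\le3HL^4g(\pi')$. For each $\ell$, the histories of length $\ell$ and the shorter histories ending in a leave have total probability $1$ under both $P$ and $P_\mu$. Both dominate $\underline P$. Summing over $\ell$ gives $\|P-\underline P\|_{\pi'}\le H\|P_\mu-\underline P\|_{\pi'}$, and the second claim follows. ∎

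*Proof of Lemma 4.* Let $V_\mu$ denote value in the mean model. Put
$$
v=V_\mu(\pi)\le1/\epsilon,\qquad b_a=v\mu_{(a,\text{leave})}-\mu_{(a,\text{click})},\qquad\varphi_a=|b_a|+\chi_a .
$$
For every policy $\pi'$,
$$
\sum_an_{\pi'}(a)b_a=v\Pr\nolimits_\mu(\text{the user leaves within }H\text{ steps})-V_\mu(\pi'). \tag{5}
$$
The first term on the right lies in $[v-T^{-2},v]$.

The policy that shows $a$ and then runs $\pi$ has mean-model value at least $v-b_a-T^{-2}$. Its contrast $g(\cdot)$ is at most $\chi_a+g$, and its true value is at most $V(\pi)+\Delta$. Lemma 3 therefore gives $(-b_a)_+\lesssim\Delta+g+\chi_a$.

By (5), $\sum_an_\pi(a)b_a\le0$. Hence
$$
\sum_an_\pi(a)|b_a|\le2\sum_an_\pi(a)(-b_a)_+\lesssim\Delta+g,
$$
which gives the first claim. For the second, write $V^*-V(\pi')\le\Delta+V(\pi)-V(\pi')$, pass to the mean model by Lemma 3, and apply (5). ∎

*Proof of Lemma 5.* We first show that whp, for all click and skip letters with $l_a\ge1$,
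$$
\chi_z\le U_z\lesssim\chi_z+\iota,\qquad\text{where }\iota=l_a^{-1/2}. \tag{6}
$$
We have $P(zz)-\mu_z^2=s_z\chi_z$ and $P(zz)\le s_z^2$. By (2), whp
$$
|\bar v_z-s_z\chi_z|\le CL^2(s_z\iota+\iota^2),\qquad|\bar\mu_z-\mu_z|\le L\iota .
$$

The first inequality in (6) is trivial if $\chi_z\le L^3\iota$. Otherwise $\bar v_z\ge s_z\chi_z/2$ and $\bar\mu_z+\iota\le2s_z$. The two terms of the minimum defining $U_z$ are then at least $\chi_z/4$ and $q|d_z|/2\ge\chi_z/2$.

For the second inequality, use $\bar v_z\lesssim s_z(\chi_z+\iota)+\iota^2$. If $|d_z|\le\mu_z$, then $s_z\lesssim\bar\mu_z+\iota$, and the first term of the minimum is $\lesssim\chi_z+\iota$. Otherwise $qs_z\le8\chi_z$, and the second term is $\lesssim\chi_z+\iota$. This proves (6).

A roll-in with rate $1$ has label $a$ with probability $n_\pi(a)/H$. So whp
$$
n_0n_\pi(a)/(2H)-CL\le l_a\le2n_0n_\pi(a)+CL .
$$

*Case $g<L^3\delta$.* Here $n_0\ge K/(2\delta^2)$. Lemma 3 and (6) give $G_A\le P$. Each factor of $G_A$ falls short of $\mu_z$ by $\lesssim\chi_a+(l_a+1)^{-1/2}$. Telescoping gives
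$$
\|P_\mu-G_A\|_\pi\lesssim g+\sum_a\sqrt{n_\pi(a)/n_0}\lesssim g+\sqrt{K/n_0}\lesssim\delta .
$$
Lemma 3 completes this case.

*Case $g\ge L^3\delta$.* Here $n_0g\ge L^3K/2$ and $n_0g^2\ge K$. Let $\Xi=\sum_an_\pi(a)(\Delta+g+\varphi_a)$, so that $\Xi\lesssim\Delta+g$ by Lemma 4. Discard the categories with
$$
\chi_a<\frac g{4H}\qquad\text{or}\qquad\chi_a<\frac{g(\Delta+g+\varphi_a)}{4\Xi}.
$$
They contribute at most $g/2$ to $g=\sum_an_\pi(a)\chi_a$.

For every remaining category, whichever of its click and skip letters has the larger contrast is good. These letters have total sampling weight at least $n_0g/(8H)-CLK\ge n_0g/(16H)$. By (6), all letters together have weight $\lesssim n_0g+K+\sqrt{Kn_0}\lesssim n_0g$. ∎

## D Two User Types and $K$ Categories: Proofs from Section 5

### D.1 Coarse Estimation

*Proof of Lemma 6.* The bound $\nu(a)\lesssim(k_a+1)/m$ is a Chernoff bound. Condition on the labels, fix $a$, and drop the subscript $a$ from $k,\beta,\rho,B,D$.

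*The first batch.* Suppose $k\hat\chi\ge2$. Then $1/k\le\chi\le s_r$. Put $\zeta=(kq\chi)^{-1/2}\in[\beta\rho,2\beta\rho]$. The definition of $\chi$ gives $\sqrt{s_r/k}\le q|d_r|\zeta$. By (2), every batch satisfies
$$
\|\bar Y^r-\bar X^r-qBd_r\|_{(L)}\le CLq|d_r|\zeta. \tag{7}
$$
Thus whp $|D-qBd_r|\le CLq|d_r|\zeta$, which implies
$$
|B|\le4\beta+CL\zeta,\qquad\beta\le1+|B|+CL\zeta. \tag{8}
$$

*Part (a).* Let $a$ be unknown. If $k\hat\chi<2$, then $\nu(a)\lesssim1/(m\chi)$ and $q(1+|B|)\le2$. Otherwise $\beta\le L^{12}\zeta$, so (8) gives
$$
q(1+|B|)\le q(1+|B|)^2\lesssim q\zeta^2=1/(k\chi).
$$
In both cases $q(1+|B|)\nu(a)\lesssim1/(m\chi)$. Summing over $a$ proves (a).

*Errors of the estimates.* Now let $a$ be known. By (8), $\beta$ and $1+|B|$ are within a constant factor of each other. In particular, $q\beta\le C$. Together with $\chi\le q$, this gives
$$
\frac1k\le C\rho^2,\qquad\frac1{k\chi\beta}\le C\rho^2,\qquad q\beta\rho^2\le\frac1{k\chi}. \tag{9}
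$$
We claim that
$$
\|\hat\theta_z-\theta_z\|_{(L)}\le CL^2(\rho\sqrt{s_z}+\rho^2),\qquad|\mathbb E\hat\theta_z-\theta_z|\le2^{1-L}. \tag{10}
$$

If $\beta=1$, the estimate is unbiased. By (2), independence and $P(rz)\le s_rs_z$, its numerator has error at most $CL^2(\sqrt{s_rs_z/k}+1/k)$ in $\|\cdot\|_{(L)}$. Its denominator is at least $q|d_r|\ge\chi$. The error is therefore at most $CL^2(\zeta\sqrt{s_z}+1/(k\chi))$, and (9) gives (10).

If $\beta>1$, each update transforms the error $E=\hat\theta_z-\theta_z$ into $AE+A'$, where
$$
A=1-\frac{\bar Y^r-\bar X^r}D,\qquad A'=\frac{\hat d(\bar Y_z-\bar X_z)-(\bar Y^r-\bar X^r)\theta_z}D .
$$
Given $D$, the pair $(A,A')$ is independent of $E$, and $\mathbb EA'=0$. Since $|D|=\hat q\hat d\beta$, (7) gives $\|A\|_{(L)}\le CL\rho\le1/2$. By (2), (7) and (9),
$$
\|A'\|_{(L)}\le\frac{CL(\sqrt{s_z/k}+1/k)}{q\beta}+CL\rho|\theta_z|\le CL(\rho\sqrt{s_z}+\rho^2),
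$$
where we used $\chi\le q$ and $|\theta_z|\le2\sqrt{s_z}$. The initial error is at most $2$, and $2^{-L}\le1/m\le C\rho^2$. After $L$ updates we obtain (10).

*The scales.* For $b,b'\ge0$ and $\Theta\ge1$, the inequality $|b-b'|\le\Theta(\eta\sqrt b+\eta^2)$ implies $|\sqrt b-\sqrt{b'}|\le2\Theta\eta$. Apply this to estimate $0$, first with $b=\mu_z$ and $\eta=k^{-1/2}$, and then with $b=\mu_z+|\theta_z|\in[s_z/8,2s_z]$ and $\eta=\rho$. Whp, $\sigma_z$ and $\sigma_z'$ are within a factor $CL^2$ of
$$
\sqrt{\mu_z/k}+1/k\qquad\text{and}\qquad\rho\sqrt{s_z}+\rho^2, \tag{11}
$$
respectively.

*Part (b).* By (2), (10) and (11), whp $|u^*|_\infty\le CL^{-3}$, and every coordinate of $\xi_j$ has $\|\cdot\|_{(L)}\le CL^{-3}$. The vector $\xi_j$ consists of independent blocks of six coordinates, one block per category.

The Marcinkiewicz–Zygmund inequality states that independent centered variables satisfy
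$$
\Big\|\sum_aY_a\Big\|_{(L)}\le C\sqrt L\Big(\sum_a\|Y_a\|_{(L)}^2\Big)^{1/2}.
$$
It bounds the centered part of $\langle b,\xi_j\rangle$ by $CL^{-5/2}|b|_2$. The mean is at most $C2^{-L}m\sqrt K|b|_2\le L^{-3}|b|_2$ in absolute value. Different $\xi_j$ use disjoint batches, so they are conditionally independent.

*Part (c).* Take $\rho_{y,a}=\rho$ and $\rho_{x,a}^2=1/k+q\rho^2$. By (9), both are at most $C\rho$, and
$$
q_\tau\nu_\tau(a)\rho_{\tau,a}^2\le C\nu(a)/(k\chi)\lesssim1/(m\chi).
$$
The bound by $\kappa_{\tau,z}$ follows from (9) and (11). For type $y$, use $|t_y|_\infty\le8$ and $s_z\le3\mu_z+p_y(z)\le3H\tilde p_y(z)$. For type $x$, use $|t_x|_\infty\le8q$ and $qs_z\le2\mu_z\le2H\tilde p_x(z)$. ∎

### D.2 Linearizing the Model

*Proof of Lemma 7.* Fix $\tau$ and write $\kappa_z=\kappa_{\tau,z}\le1/H$. By Lemma 6, on the box $|\mathbf u|_\infty\le2$ each factor of $f_h(t_\tau;\mathbf u)$ is within $\kappa_z$ of its value at $0$. That value is within $\kappa_z$ of $p_\tau(z)$. Expanding the product shows that both $Q_{t_\tau}(h)$ and $R_{t_\tau}(h)$ are at most
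$$
E(h)=\prod_{z\in h}(p_\tau(z)+2\kappa_z).
$$
The three factors belonging to a category sum to at most $1+6/H$. Hence the known extensions of $h$, including $h$, have total $\pi E$-mass at most $CH\pi(h)E(h)$. In particular, $\|Q_{t_\tau}\|_\pi\le CH\le L^2$.

Call a known letter *regular* if $2\kappa_z\le\tilde p_\tau(z)/H$. A regular letter satisfies
$$
p_\tau(z)+2\kappa_z\le(1+3/H)\tilde p_\tau(z),\qquad\kappa_z^2/\tilde p_\tau(z)\lesssim\rho_{\tau,a}^2 .
$$
For an irregular letter, the definition of $\kappa_z$ gives $\tilde p_\tau(z)\lesssim\rho_{\tau,a}^2$, and so $p_\tau(z)+2\kappa_z\lesssim\rho_{\tau,a}^2$.

Put $\Sigma=\sum_{a\text{ known}}\nu_\tau(a)\rho_{\tau,a}^2$, and note that $\sum_{h\text{ live}}\pi(h,a)\tilde P_\tau(h)=H\nu_\tau(a)$. On histories with only regular letters, $E\le e^3\tilde P_\tau$. Splitting at the first irregular letter shows that all other known histories have total $\pi E$-mass $\lesssim\Sigma$.

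If $h$ has only regular letters, then
$$
R_{t_\tau}(h)\le\sum_{i<j}\kappa_{z_i}\kappa_{z_j}\prod_{l\ne i,j}(p_\tau(z_l)+2\kappa_{z_l})\le e^3H\,\tilde P_\tau(h)\sum_j\frac{\kappa_{z_j}^2}{\tilde p_\tau(z_j)^2}.
$$
The $\pi$-weighted sum of these bounds is also $\lesssim\Sigma$. Hence $q_\tau\|R_{t_\tau}\|_\pi\lesssim q_\tau\Sigma\lesssim\gamma$.

For $\tau=y$, the same split and Lemma 6(a) give
$$
q\,\mathrm{ex}(Q_{t_y})\lesssim q\Sigma+q\sum_{a\text{ unknown}}\nu_y(a)\lesssim\gamma .
$$
None of the implied exponents depends on $c_2$, and $\gamma\le2\delta/L^{c_2}$. A large enough $c_2$ makes both quantities at most $\delta$. ∎

### D.3 Certified Regression

*Proof of Lemma 8.* Let $F_j(\omega)=F(\mathbf u+\omega+(\xi_1,\dots,\xi_j,0,\dots,0))$, and let $\|\cdot\|$ be the $L^2$ norm over $\omega$. Condition on $\xi_1,\dots,\xi_{j-1}$.

Since $F$ is affine in block $j$, we can write $F_{j-1}=A+\langle b,\omega_j\rangle$, where $A$ and $b$ depend only on the other blocks of $\omega$. Then $\mathbb E_\omega|b|_2^2\le\|F_{j-1}\|^2$ and $F_j-F_{j-1}=\langle b,\xi_j\rangle$. Minkowski's integral inequality gives
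$$
\big(\mathbb E_{\xi_j}\|F_j-F_{j-1}\|^L\big)^{2/L}\le\mathbb E_\omega\|\langle b,\xi_j\rangle\|_{(L)}^2\le L^{-4}\|F_{j-1}\|^2 .
$$
So $\|F_j\|\ge(1-eL^{-2})\|F_{j-1}\|$ with probability at least $1-e^{-L}$. If this holds for all $j$, then
$$
N_F(\mathbf u+\xi)=\|F_H\|\ge\tfrac12\|F_0\|\ge\tfrac12|\mathbb E_\omega F_0|=\tfrac12|F(\mathbf u)| .\qquad∎
$$

*Proof of Lemma 9.* Condition on the data in Lemma 6, and assume that its event holds. This fixes $\Pi$ and all the residuals, while $\xi_1,\dots,\xi_H$ remain independent.

*Validity on $\mathcal H_0$.* One user's statistic for $h$ has mean $(\Pi P)(h)$. By Cauchy–Schwarz and $P\le Q$, its second moment is at most
$$
(H+1)\sum_{h'}\pi(h')\frac{\Gamma(h,h')^2}{Q(h')}=(H+1)\Gamma(h,h).
$$
Apply Chebyshev's inequality to each group and Hoeffding's inequality to the median. Whp, $|Z(h)-(\Pi P)(h)|\le L\sqrt{\Gamma(h,h)/n}$ for all $h$.

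By (3), Lemma 8 and a union bound, whp for all $h$,
$$
|P(h)-(\Pi P)(h)|\le\sum_{(w,t)\in S}|F_h^{w,t}(\mathbf u^*)|\le2\sum_{(w,t)\in S}N_{F_h^{w,t}}(\hat{\mathbf u}).
$$
Therefore $P-G_B$ is nonnegative on $\mathcal H_0$, and it is at most twice the amount subtracted from $Z$.

*Accuracy on $\mathcal H_0$.* The sum $\sum_h\pi(h)\Gamma(h,h)/Q(h)$ is the rank of $\Pi$. Hence
$$
\sum_h\pi(h)\sqrt{\Gamma(h,h)/n}\le\sqrt{\|Q\|_\pi KL^4/n}\lesssim\delta .
$$

By Lemma 6(b), whp $|\hat{\mathbf u}|_\infty\le1$. Then every $\hat{\mathbf u}+\omega$ lies in the box that defines $R_t$. The map $I-\Pi$ is a contraction and annihilates the constant and linear parts of $wf(t;\cdot)$. The remainder is pointwise at most $wR_t\le\delta Q$. So, for every $\omega$,
$$
\sum_h\pi(h)F_h^{w,t}(\hat{\mathbf u}+\omega)^2/Q(h)\le\delta^2\|Q\|_\pi .
$$
Averaging over $\omega$ and applying Cauchy–Schwarz gives $\sum_h\pi(h)N_{F_h^{w,t}}(\hat{\mathbf u})\le\delta\|Q\|_\pi$. We conclude that
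$$
\sum_{h\in\mathcal H_0}\pi(h)(P(h)-G_B(h))\lesssim\delta. \tag{12}
$$

*Unknown histories.* Since $|p_x(z)-\mu_z|\le q$, whp
$$
0\le p_x(z)-\underline p(z)\lesssim q+(k_a+1)^{-1/2}\lesssim q+\frac1{q(k_a+1)} .
$$
For $h=h_1h_2$, put $I(h_1)=(G_B(h_1)-Q^y(h_1))_+$. By (4), $I(h_1)\le q_xP_x(h_1)$. Thus $P(h)-G_B(h)$ is the sum of three nonnegative terms:
$$
qP_y(h)+\big(q_xP_x(h_1)-I(h_1)\big)\prod_{z\in h_2}\underline p(z)+q_xP_x(h_1)\Big(P_x(h_2)-\prod_{z\in h_2}\underline p(z)\Big).
$$
We bound their $\pi$-weighted sums.

The first sum is at most $H\,\mathrm{ex}(Q^y)\lesssim\delta$. In the second term, the bracket is at most $P(h_1)-G_B(h_1)+Q^y(h_1)$. Its sum is therefore $\lesssim\delta$ by (4) and (12).

For the third, note that $P_x\le e\tilde P_x$ on live histories. A user of type $x$ served by $\pi$ thus sees $a$ at most $2eH\nu(a)$ times in expectation. Telescope over the letters of $h_2$, all of which come at or after the first unknown category. By Lemma 6(a) and $\chi\le q$, the third sum is
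$$
\lesssim q\sum_{a\text{ unknown}}\nu(a)+\sum_a\frac{\nu(a)}{q(k_a+1)}\lesssim\gamma+\frac K{qm}\lesssim\delta .\qquad∎
$$

### D.4 The Cost of the Experiments

*Proof of Lemma 10.* Consider either stage without cutting, and let $\nu$ be its label distribution. Set $\varphi^r=0$ in Stage A and $\varphi^r=\varphi_{a_r}$ in Stage B.

The responses fed to $\pi$ in a roll-in come from the two-type instance $(1-\lambda)p_\tau+\lambda\mu$. This instance has the same mean model and no larger contrasts. Lemma 3 gives $\sum_a|H\nu(a)-n_\pi(a)|\lesssim g$, so Lemma 4 gives $\sum_a\nu(a)\varphi_a\lesssim\Delta+g$.

We apply Lemma 4 to each user involved in one roll-in.

- The main user is served by a randomized policy $\pi'$ with $n_{\pi'}(a)\le2n_\pi(a)$, apart from at most one showing of $a_r$ in Stage B. This holds because borrowing does not change the law of a response in the mean model.
- Each fresh user taken after label $a$ receives at most two recommendations, each equal to $a$ or (in Stage B) $a_r$, and is then served by $\pi$.
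- Refilling the store takes at most $H$ users. In expectation, at most $H\nu(a)$ of them are shown $a$ first.

The expected regret per roll-in is therefore $\lesssim\Delta+g+\varphi^r$.

Stage A has $n_0\lesssim K/(\delta\max\{g,\delta\})$ roll-ins. Stage B has $m\lesssim K/(\chi\delta)$ roll-ins, and its reference is good. Filling the store initially costs at most $KH^2$, and the regression users cost at most $L^2n\Delta$ in expectation. So each stage serves $\lesssim K/\delta^2$ users and has expected regret $\lesssim K\Delta/\delta^2$.

Since $\hat v\le V^*$, the sum monitored by the cutting rule is at most the accumulated regret. That regret is the sum of the users' conditional expected regrets, which are nonnegative, plus a martingale with increments bounded by $H$. By Markov's and Doob's inequalities, with probability at least $3/4$ its maximum over the stage is
$$
\lesssim K\Delta/\delta^2+\sqrt K/\delta\lesssim K\Delta/\delta^2 .
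$$
For large enough $c_3$, the stage is then not cut. ∎
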